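# Maintaining Knapsack Consistency to Within a Fraction of One Item

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximated consistency lets a Knapsack Constraint keep values whose best support misses the objective bound by an $\epsilon$-fraction of the optimum. When many items fit into the knapsack, this promises less than linear programming, which errs by at most the profit of one item. We ask whether a filter can be accurate to an $\epsilon$-fraction of the largest profit of an unfixed item, without even reading all variables at each call. We show that it can. For positive integer data and binary domains, after near-linear preprocessing, a deterministic algorithm restores this form of consistency in worst-case time $\tilde O(\epsilon^{-13}+d)$ per call. Here $d$ counts the domain changes that the filter receives or makes, and $\tilde O$ hides factors polylogarithmic in the number $n$ of variables, in $1/\epsilon$, and in the input numbers. For Bounded Knapsack Constraints with interval domains $D_i$, we reach the same accuracy for the domain bounds in time $\tilde O(n/\epsilon^{12})$, and for all values in time $\tilde O(\sum_i|D_i|/\epsilon^{12})$.

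**Keywords:** optimization constraints, cost-based filtering, approximated consistency, additive approximation, incremental propagation

## 1 Introduction

A cost-based filter is called at every node of a search tree, usually after only a few domains have changed. Its usefulness depends on how accurately it recognizes hopeless values, and on how much work it repeats from call to call. We study these two properties for the following constraint.

**Definition 1.** Let $p_1,\dots,p_n$ and $w_1,\dots,w_n$ be positive integers, let $B$ and $C$ be integers, and let the variables $X_i$ have domains $D_i=\{l_i,\dots,u_i\}$ with $0\le l_i\le u_i$. Write $D=D_1\times\dots\times D_n$.

- A vector $x\in D$ is *feasible* if $w\cdot x\le C$. The largest profit $p\cdot x$ of a feasible vector is denoted by $P^*$.
- A feasible vector is a *solution* of the *Bounded Knapsack Constraint* if $p\cdot x>B$.
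- If all $D_i\subseteq\{0,1\}$, we speak of a *Knapsack Constraint*.

Throughout, $0<\epsilon\le1$, logarithms are binary, and $Q\ge2$ bounds $n$ and the absolute values of all input numbers. The notation $\tilde O$ hides factors polynomial in $\log(Q/\epsilon)$. We write $\hat p=\hat p(D)$ for the largest profit of an unfixed variable, and set $\hat p=0$ if there is none.

Removing every value that occurs in no solution is NP-hard. Fahle and Sellmann [9] filter with linear programming bounds in linear time per call. Katriel et al. [13] make such filtering incremental, and Malitsky et al. [15] extend their method to bounded domains. These incremental algorithms take sublinear expected time on suitable input distributions. The linear programming bound exceeds the true optimum by at most $\hat p$, and the excess can come arbitrarily close to $\hat p$.

To make the accuracy adjustable, Sellmann [17] introduced $\epsilon$-GAC, which tolerates an error of $\epsilon P^*$. His algorithms take amortized time $O(n/\epsilon^2)$ per call for binary domains and $O(n/\epsilon^3)$ for bounded ones. This guarantee improves on that of linear programming only when $\epsilon<\hat p/P^*$. For binary domains, that ratio can be of order $1/n$, so an error of $\epsilon\hat p$ costs $O(n^3/\epsilon^2)$ per call. For bounded domains, the ratio can be exponentially small in the input length.

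We therefore ask whether an error of $\epsilon\hat p$ can be guaranteed in sublinear time per call. For Knapsack Constraints and fixed $\epsilon$, we show that polylogarithmic time per call and per changed domain suffices, in the worst case (Theorem 2). Domains may shrink or grow between calls, and $B$ and $C$ may change. The main ingredient is a data structure that approximates $P^*$ within $\epsilon\hat p$ in polylogarithmic time while respecting the capacity exactly (Theorem 1).

Section 2 reviews the relevant approximation algorithms, and Section 3 defines our notion of consistency. Section 4 develops the data structure and the filter. Section 5 treats Bounded Knapsack Constraints.

## 2 Knapsack Approximation

Chen et al. [5] and Mao [16] approximate $P^*$ with relative error $\epsilon$ in time $\tilde O(n+\epsilon^{-2})$. Chen et al. [6] recently replaced the exponent 2 by that of $(\min,+)$-convolution. For changing item sets, Eberle et al. [7] obtained polylogarithmic update time for fixed $\epsilon$, and Henzinger et al. [10] obtained update time $\tilde O(\epsilon^{-2})$. All these results measure the error against $P^*$. To obtain an error of $\epsilon\hat p$ from them, one must in general use accuracy $\epsilon/n$, and then even a single bound costs time polynomial in $n$. Brinkop et al. [4] measure errors against the largest coefficient of an integer program, but they allow the constraints to be violated.

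One might hope that an error of $\epsilon\hat p$ can be reached by changing only a few items of the greedy packing. An example of a kind familiar from exact algorithms (compare [18, Example 1.1]) shows otherwise. Take $k$ items with weight and profit $4k+4$, and $k+1$ items with weight $4k+3$ and profit $4k+2$. Let $C=(k+1)(4k+3)$. Greedy packs the $k$ heavy items. The only way to pack $k+1$ items is to take all the light ones, and this beats every other packing by at least $2k+2=\hat p/2$. So for $\epsilon<1/2$, the only acceptable answer differs from greedy in every item. It is lost if any light item has its weight rounded up.

We build on several known ideas:

- Describing packings by their reduced costs relative to greedy is classical [1].
- Keeping the lightest and the heaviest sum in each short interval comes from the Subset Sum scheme of Kellerer et al. [14]. Bringmann and Nakos [3] showed that such two-sided approximations can be added without accumulating error.
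- Splitting a solution into two similar halves is used by Jansen and Rohwedder [12].
- Refining a piecewise linear model around the current point resembles the scaling method of Hochbaum and Shanthikumar [11].
- Applying the pigeonhole principle along an almost straight path is in the spirit of Eisenbrand and Weismantel [8].

The step that makes sublinear time possible is Lemma 3. It shows that a model of polylogarithmic size always suffices to halve the excess weight of an overfull packing, at almost no loss in quality.

## 3 Additive Consistency

**Definition 2.** Let $D_1,\dots,D_n$ be nonempty finite sets of nonnegative integers. An *$\epsilon$-support* of $v\in D_i$ is a feasible $x\in D$ with $x_i=v$ and
$$p\cdot x>B-\epsilon\,\hat p(D).$$

- $D$ is *additively $\epsilon$-GAC* if every value of every variable has an $\epsilon$-support.
- If all $D_i$ are intervals, $D$ is *additively $\epsilon$-bounds consistent* if both ends of every $D_i$ have an $\epsilon$-support.

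A filter *achieves* one of these states if it either reports correctly that there is no solution, or returns domains $D'\subseteq D$ that are in this state and contain all solutions. The supports must lie in the filtered domains $D'$, and the tolerance is $\epsilon\hat p(D')$.

The $\epsilon$-GAC of [17] is the first condition with $P^*$ in place of $\hat p$. If $D$ is additively $\epsilon$-GAC, then each unfixed variable is positive in some feasible vector, so $\hat p\le P^*$. Hence additive $\epsilon$-GAC implies $\epsilon$-GAC. Filtering with the linear programming bound corresponds to $\epsilon=1$.

## 4 Incremental Filtering for Knapsack Constraints

In Sections 4.1–4.4 we approximate $P^*$ for arbitrary interval domains. In Section 4.5 we turn this into a filter for binary domains.

We rank the items once by decreasing efficiency $p_i/w_i$, by increasing weight, and by increasing profit, breaking ties by index. A *box* is the set of items whose three ranks lie in three given intervals. We store the rank triples in a range tree [2]. It has size $\tilde O(n)$, is built in time $\tilde O(n)$, and writes each box as a disjoint union of $\tilde O(1)$ canonical subsets. Each item belongs to $\tilde O(1)$ canonical subsets.

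For each canonical subset we maintain the sums of $u_i-l_i$, $(u_i-l_i)w_i$ and $(u_i-l_i)p_i$. We also maintain $w\cdot l$ and $p\cdot l$. A domain change and a sum over a box then take time $\tilde O(1)$. By binary search, so does finding the first, the last, or the $j$-th unfixed item of a box in any of the three orders. In particular, we can find $\hat p$.

We count arithmetic operations. All numbers that occur have $O(\log(Q/\epsilon))$ bits. If $1/\eta\ge1$ is a power of two, the *$\eta$-grid* consists of the numbers $k2^h$ with integers $h$ and $1/\eta\le k<2/\eta$. For $a>0$, let $\lceil a\rceil_\eta$ be the least grid point that is at least $a$, and let $\lceil0\rceil_\eta=0$. Then $a\le\lceil a\rceil_\eta\le(1+\eta)a$.

Put $T=\lfloor\log Q\rfloor+1$, and let $\eta$ be the largest power of two with $\eta\le\epsilon/(6T+5)$.

### 4.1 Classes of Items

If $w\cdot l>C$, nothing is feasible. If $w\cdot u\le C$, then $u$ is optimal. Assume that neither holds.

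We regard item $i$ as $u_i-l_i$ optional *copies*. Starting from $l$, pack copies in order of efficiency until one does not fit. Let $x^0$ be the resulting vector, let $s$ be the item whose copy did not fit, and put $\lambda=p_s/w_s$. The item $s$ and the value $x^0_s$ are found in time $\tilde O(1)$. Define
$$g=\lambda(C-w\cdot x^0)/\hat p,\qquad\text{so that}\qquad 0\le g<p_s/\hat p\le1.$$

A copy $e$ of item $i$ gets the *signed weight* $b_e=\lambda w_i/\hat p$ if it is unpacked, and $b_e=-\lambda w_i/\hat p$ if it is packed. Its *cost* is
$$r_e=|p_i-\lambda w_i|/\hat p=|b_e|\,\kappa_i,\qquad\text{where }\kappa_i=\Big|\frac{p_i}{\lambda w_i}-1\Big|.$$

Reversing the status of a set $Z$ of copies changes the profit by $\hat p\,(b(Z)-r(Z))$. The result is feasible exactly if $b(Z)\le g$. So we have to minimize the *loss*
$$r(Z)+g-b(Z)\quad\text{subject to}\quad b(Z)\le g,$$
up to an additive error of $\epsilon$.

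Let $Z^*$ be optimal, with loss $\Lambda$. The empty set shows that $r(Z^*)\le\Lambda\le g<1$. Each copy $e\in Z^*$ of an item $i$ therefore has $|b_e|\le p_i/\hat p+r_e<2$. From now on we ignore all copies with $|b_e|>2$.

The packed and the unpacked copies of $s$ form two classes of their own. Two other copies belong to the same *class* if they agree in sign, in $\lceil|b_e|\rceil_\eta$, and in $\lceil\kappa_i\rceil_\eta$. We give each class $c$ the cost $\rho_c=\lceil|b_e|\rceil_\eta\lceil\kappa_i\rceil_\eta$. For copies $e,e'$ of $c$,
$$r_e\le\rho_c\le(1+3\eta)r_e,\qquad |b_e-b_{e'}|\le2\eta. \tag{1}$$

All nonzero values of $|b_e|$ and $\kappa_i$ lie in $[Q^{-2},Q^2]$, so there are $K=\tilde O(\eta^{-2})$ classes. On either side of $s$, the value $\kappa_i$ is monotone in the efficiency rank. Hence each class consists of the copies of a box, apart from the two classes of $s$. These boxes are found by binary search.

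Sort the $n_c$ copies of class $c$ by increasing signed weight, using the weight ranks. Let $F_c(j)$ be the total signed weight of the first $j$ copies. This function is convex, and the range tree evaluates it in time $\tilde O(1)$. The least and the greatest signed weight of $j$ copies of $c$ are
$$\mathrm{lo}_c(j)=F_c(j),\qquad \mathrm{hi}_c(j)=F_c(n_c)-F_c(n_c-j).$$

A *count vector* $j$ has integer entries $0\le j_c\le n_c$. We write $\mathrm{lo}(j)=\sum_c\mathrm{lo}_c(j_c)$ and $\mathrm{hi}(j)=\sum_c\mathrm{hi}_c(j_c)$. With $a^+=\max\{a,0\}$, we define
$$\varphi(j)=\rho\cdot j+(g-\mathrm{hi}(j))^+.$$
By (1), the count vector $z$ of $Z^*$ satisfies
$$\mathrm{lo}(z)\le g,\qquad \varphi(z)\le\Lambda+3\eta. \tag{2}$$

The next lemma leads back from counts to sets.

**Lemma 1.** *If $\mathrm{lo}(j)\le g'$, there is a set $Z$ with count vector $j$ that consists of consecutive copies in each class and satisfies*
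$$\min\{g',\mathrm{hi}(j)\}-2\eta\le b(Z)\le g'.$$
*It can be found in time $\tilde O(K)$.*

*Proof.* Start with the first $j_c$ copies of every class. One class after another, shift this window by one position at a time until it reaches the end of the class. The signed weight rises from $\mathrm{lo}(j)$ to $\mathrm{hi}(j)$, in steps between $0$ and $2\eta$. Take the last set in this sequence whose signed weight is at most $g'$. A scan over the classes and one binary search locate it. ∎

For $g'=g$, this set is feasible and has loss at most $\varphi(j)+2\eta$. It remains to find a good count vector. There are few classes, but each may contain many different weights. We first treat instances with few different copies.

### 4.2 Doubling of Tables

Consider $N\ge1$ types. Type $i$ has signed weight $b_i\in[-2,2]$, cost $\rho_i\ge0$, and multiplicity $2^{h_i}$, with integers $0\le h_i\le L=\lceil2\log Q\rceil$. A *selection* is an integer vector $\xi$ with $0\le\xi_i\le2^{h_i}$.

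**Lemma 2.** *If $N$ is polynomial in $Q/\epsilon$, we can compute in time $\tilde O(N^2/\eta^4)$ a list of selections with the following property. For every selection $\xi$ with $|b\cdot\xi|\le2$ and $\rho\cdot\xi\le2$, the list contains a selection $\xi'$ with*
$$b\cdot\xi-\eta\le b\cdot\xi'\le b\cdot\xi,\qquad \rho\cdot\xi'\le\rho\cdot\xi+\eta.$$

*Proof.* A *table* is a set of vectors. It *covers* $(\beta,\theta)$ if it contains vectors $\xi^-,\xi^+$, possibly equal, that both have cost at most $\theta$ and satisfy
$$b\cdot\xi^-\le\beta\le b\cdot\xi^+\le b\cdot\xi^-+\eta.$$

**Adding.** If $S_1$ covers $(\beta_1,\theta_1)$ and $S_2$ covers $(\beta_2,\theta_2)$, then the sumset $S_1+S_2$ covers $(\beta_1+\beta_2,\theta_1+\theta_2)$. Indeed, two consecutive vectors among $\xi_1^-+\xi_2^-$, $\xi_1^++\xi_2^-$ and $\xi_1^++\xi_2^+$ enclose $\beta_1+\beta_2$.

**Thinning.** Put $H=\lceil\log N\rceil+2L+2$ and $\theta_0=\eta2^{-H-2}$. Let $\gamma$ be the largest power of two with $\gamma\le\eta/(16H)$. The *thresholds* are the points of the $\gamma$-grid in $[\theta_0,4]$. The *cells* are the intervals $[k\eta,(k+1)\eta)$, $k\in\mathbb Z$, that meet $[-4N-1,4N+1]$.

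To thin a table, consider for each cell and each threshold the vectors whose signed weight lies in the cell and whose cost is at most the threshold. Keep a lightest and a heaviest of them.

Suppose the table covered $(\beta,\theta)$ with $|\beta|\le4N$ and $\theta\le4$. Let $\theta'\le(1+\gamma)\theta+\theta_0$ be the least threshold that is at least $\theta$. The weights of $\xi^-$ and $\xi^+$ lie in one cell or in two adjacent cells. Sort by weight the vectors kept for these cells and for $\theta'$. The first weighs at most $\beta$, the last weighs at least $\beta$, and consecutive ones differ by at most $\eta$. So the thinned table covers $(\beta,\theta')$. We write $S_1\oplus S_2$ for the thinned sumset.

**Doubling.** For $0\le\ell\le L$, let $A_\ell$ be obtained by combining, with $\oplus$ along a balanced binary tree, the tables $\{0,\mathbf e_i\}$ of all types with $h_i=\ell$. Here $\mathbf e_i$ is a unit vector, and $A_\ell=\{0\}$ if there is no such type. Set
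$$S_{L+1}=\{0\},\qquad S_\ell=A_\ell\oplus(S_{\ell+1}\oplus S_{\ell+1}).$$

Let $V_\ell$ be the set of nonnegative integer vectors with $\xi_i\le2^{h_i-\ell}$ for all $i$. By induction, $S_\ell\subseteq V_\ell$. Thus $S_0$ consists of selections, and it is our list.

Unfold the expression for $S_0$ into a binary tree. Its height is at most $H$. We distribute a given selection $\xi$ over this tree as follows. Suppose a node for $S_\ell$ has received $\zeta\in V_\ell$ with $|b\cdot\zeta|\le2N$, as is true at the root. The coordinates of $\zeta$ with $h_i=\ell$ go to $A_\ell$, and from there to its leaves. The other coordinates are halved, rounding down for one occurrence of $S_{\ell+1}$ and up for the other.

Each half lies in $V_{\ell+1}$ and differs from $\zeta/2$ by at most $1/2$ in every coordinate. Its signed weight therefore has absolute value at most $N+N=2N$. Consequently, every node receives a vector $\zeta$ with $|b\cdot\zeta|\le4N$ and $\rho\cdot\zeta\le2$.

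By induction, the table at a node of height $h$ covers
$$\big(b\cdot\zeta,\ (1+\gamma)^h(\rho\cdot\zeta+(2^h-1)\theta_0)\big).$$
The second entry is at most $(1+\eta/8)(\rho\cdot\zeta+\eta/4)\le\rho\cdot\zeta+\eta\le4$, so the thinning argument applies at every node. At the root, take $\xi'=\xi^-$.

**Time.** There are $\tilde O(1/\eta)$ thresholds, so each table has $\tilde O(N/\eta^2)$ entries. Inside $A_\ell$, a table on $k$ types has only $\tilde O(k/\eta^2)$ entries. To evaluate $\oplus$, we compute the weight and cost of all pairs, bucket them, and take running minima and maxima over the thresholds. Only the surviving vectors are written out. Each level $\ell$ takes time $\tilde O(N^2/\eta^4)$. ∎

### 4.3 Averaging of Weights

We now build an instance with few types around a given count vector $y$. Let $m$ be the least positive integer with $2^m\ge32m/\eta^2$, and put $\alpha=2^{-m}/m$. Then $1/\alpha=\tilde O(\eta^{-2})$.

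In class $c$, consider the intervals $[a,a+2^h]\subseteq[0,n_c]$, where $h\ge0$ and $a$ is a multiple of $2^h$. Such an interval stands for the copies $a+1,\dots,a+2^h$. Call it *admissible* if $h=0$, or if its distance from both $y_c$ and $n_c-y_c$ is at least $2^h/\alpha$. The maximal admissible intervals partition the copies. We call them *blocks*.

The parent interval of a block of length $2^h$ either extends beyond $n_c$, or lies within distance $2^{h+1}/\alpha$ of one of the two points. So a class has $O(1/\alpha)$ blocks of each length, and there are $N=\tilde O(K/\alpha)=\tilde O(\eta^{-4})$ blocks altogether.

The *averaged instance* replaces each signed weight by the mean over its block, and gives the copies of class $c$ the cost $\rho_c$. Its blocks are types in the sense of Lemma 2. We construct it top-down in time $\tilde O(N)$.

We mark the functions of the averaged instance with a bar. The function $\bar F_c$ interpolates $F_c$ linearly between the ends of the blocks. By convexity,
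$$\mathrm{lo}\le\overline{\mathrm{lo}}\le\overline{\mathrm{hi}}\le\mathrm{hi}. \tag{3}$$
Averaging keeps each class sorted and of width at most $2\eta$, so Lemma 1 also holds for the averaged instance.

Averaging may make the optimal count vector infeasible. Nevertheless, we can always get halfway to it in weight.

**Lemma 3.** *Let $y$ and $z$ be count vectors with $\varphi(y),\varphi(z)\le2$. In the instance averaged around $y$, there is a count vector $j$ with*
$$\overline{\mathrm{lo}}(j)\le\tfrac12\big(\mathrm{lo}(y)+\mathrm{lo}(z)\big),\qquad \bar\varphi(j)\le\max\{\varphi(y),\varphi(z)\}+2\eta.$$

*Proof.* Put $\Delta=z-y$. Let $\sigma_c$ and $\sigma'_c$ be the slopes of the chords of $\mathrm{lo}_c$ and $\mathrm{hi}_c$ between $y_c$ and $z_c$. Set both to $0$ if $\Delta_c=0$. Then $|\sigma'_c|\le2$, and
$$\sigma\cdot\Delta=\mathrm{lo}(z)-\mathrm{lo}(y),\qquad \sigma'\cdot\Delta=\mathrm{hi}(z)-\mathrm{hi}(y).$$

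**An almost straight path.** We define integer vectors $v(t)$ for all multiples $t\in[0,1]$ of $2^{-m}$. Begin with $v(0)=0$ and $v(1)=\Delta$. In stage $i=1,\dots,m$, for each odd multiple $t$ of $2^{-i}$, obtain $v(t)$ by rounding the mean of $v(t-2^{-i})$ and $v(t+2^{-i})$.

Rounding one half-integer coordinate changes the product with $\sigma'$ by at most $1$, and we can choose the sign of that change. By always opposing the change accumulated so far, we keep the total change in $[-1,1]$.

Each coordinate of $v(t)$ is monotone in $t$. By induction on the stages, the error $f(t)=v(t)-t\Delta$ satisfies
$$|f_c(t)|\le m/2,\qquad |\sigma'\cdot f(t)|\le m.$$
Moreover $|f_c(t)|\le|\Delta_c|$, and so $|\rho\cdot f(t)|\le\rho\cdot y+\rho\cdot z\le4$.

**Two candidates.** The points $(\sigma'\cdot f(t),\rho\cdot f(t))$ lie in a rectangle that is covered by $16m/\eta^2\le2^{m-1}$ squares of side $\eta$. There are $2^{m-1}+1$ values of $t$ in $[0,1/2]$. Two of them, $t_1<t_2$, give points in the same square.

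Put $\tau=t_2-t_1\in[2^{-m},1/2]$ and $v=v(t_2)-v(t_1)=\tau\Delta+f$. Then
$$|f_c|\le m,\qquad|\sigma'\cdot f|\le\eta,\qquad|\rho\cdot f|\le\eta.$$
Our candidates are $y+v$ and $z-v$. For either candidate $j$, each $j_c$ lies between $y_c$ and $z_c$, and
$$|z_c-j_c|\ge2^{-m}|\Delta_c|-m=m(\alpha|\Delta_c|-1). \tag{4}$$

**Comparison with the chords.** We claim that both candidates satisfy
$$\overline{\mathrm{lo}}(j)\le\mathrm{lo}(y)+\sigma\cdot(j-y),\qquad \overline{\mathrm{hi}}(j)\ge\mathrm{hi}(y)+\sigma'\cdot(j-y). \tag{5}$$

Fix a class $c$. Between $y_c$ and $z_c$, the convex function $F_c$ lies on or below its chord. If $j_c$ is the end of a block, then $\bar F_c(j_c)=F_c(j_c)$, which is therefore at most the value of the chord.

Otherwise $j_c$ is interior to a block of length $2^h\ge2$. This block has distance at least $2^h/\alpha$ from $y_c$. Hence $\alpha|\Delta_c|\ge2^h$, and (4) gives $|z_c-j_c|\ge2^h-1$. Both ends of the block are within $2^h-1$ of $j_c$, and the block does not contain $y_c$. So both ends lie between $y_c$ and $z_c$, and the interpolated value $\bar F_c(j_c)$ is again at most the value of the chord.

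Summing over the classes gives the first inequality of (5). The same argument for the points $n_c-y_c$, $n_c-j_c$ and $n_c-z_c$ gives the second.

**Conclusion.** By (5),
$$\overline{\mathrm{lo}}(y+v)+\overline{\mathrm{lo}}(z-v)\le\mathrm{lo}(y)+\mathrm{lo}(z).$$
So one of the candidates meets the weight bound. Also,
$$\overline{\mathrm{hi}}(y+v)\ge(1-\tau)\,\mathrm{hi}(y)+\tau\,\mathrm{hi}(z)-\eta,$$
$$\rho\cdot(y+v)\le(1-\tau)\,\rho\cdot y+\tau\,\rho\cdot z+\eta.$$
Since $a\mapsto a^+$ is convex, $\bar\varphi(y+v)\le(1-\tau)\varphi(y)+\tau\varphi(z)+2\eta$. The same holds for $z-v$ with $\tau$ and $1-\tau$ exchanged. Thus both candidates meet the bound on $\bar\varphi$. ∎

### 4.4 Removal of Excess Weight

We start from the greedy packing together with the copy that did not fit, and halve the excess weight until none is left.

> 1. Compute $s$, $g$ and the classes.
> 2. Let $y$ be the count vector of one unpacked copy of $s$.
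> 3. For $i=1,\dots,T$:
>    - Put $g_i=g+2^{-i}p_s/\hat p$.
>    - Build the instance averaged around $y$, and compute the list of Lemma 2.
>    - Among the listed selections with $b\cdot\xi\le g_i$, choose one that minimizes $\rho\cdot\xi+(g-b\cdot\xi)^+$.
>    - Replace $y$ by the class counts of this selection.
> 4. Apply Lemma 1 to $y$ with $g'=g$. Return $x^0$ with the resulting set reversed.
>
> **Algorithm 1:** Additive Approximation of $P^*$

The answer must be returned without listing its coordinates. A *compact description* of a vector partitions the items into $\tilde O(\epsilon^{-2})$ boxes. On each box, either all variables are at their lower bounds, or all are at their upper bounds, or the box is a single item with a stated value.

**Theorem 1.** *Consider a Bounded Knapsack Constraint with fixed profits and weights. After preprocessing in time $\tilde O(n)$, any domain can be replaced by another interval in time $\tilde O(1)$. Given $C$ and $\epsilon$, we can in time $\tilde O(\epsilon^{-12})$ either report that no vector is feasible, or return the profit and a compact description of a feasible $x$ with $p\cdot x\ge P^*-\epsilon\hat p$. The algorithm is deterministic, and all bounds hold in the worst case.*

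*Proof.* The two trivial cases were settled in Section 4.1. In all other cases we run Algorithm 1.

- **Accuracy.** We show that, after round $i$,
$$\mathrm{lo}(y)\le g_i,\qquad\varphi(y)\le\Lambda+(3+6i)\eta. \tag{6}$$
The last bound is below $2$ for $i\le T$. For $i=0$ we have $\mathrm{lo}(y)=\mathrm{hi}(y)=p_s/\hat p$ and $\varphi(y)=0$, so (6) holds.

  Assume (6) for $i-1$. Apply Lemma 3 to $y$ and the vector $z$ of (2). We obtain $j$ with $\overline{\mathrm{lo}}(j)\le g_i$ and $\bar\varphi(j)\le\Lambda+(6i-1)\eta$. Lemma 1, applied to the averaged instance with $g'=g_i\ge g$, gives a selection $\xi$ with
$$b\cdot\xi\le g_i,\qquad\rho\cdot\xi+(g-b\cdot\xi)^+\le\Lambda+(6i+1)\eta\le2.$$
In particular, $|b\cdot\xi|\le2$ and $\rho\cdot\xi\le2$. By Lemma 2, the selection $\xi'$ chosen in round $i$ exists, and its objective value is at most $\Lambda+(6i+3)\eta$. By (3), its class counts satisfy $\mathrm{lo}(y)\le b\cdot\xi'\le\mathrm{hi}(y)$. This proves (6).

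- **Feasibility.** Since $2^T>w_s$, the final $y$ has $\mathrm{lo}(y)<g+\lambda/\hat p$. Both $\mathrm{lo}(y)$ and $g$ are integer multiples of $\lambda/\hat p$. Hence $\mathrm{lo}(y)\le g$. Step 4 therefore yields a feasible set, with loss at most $\Lambda+(6T+5)\eta\le\Lambda+\epsilon$.

- **Time.** Each of the $T$ rounds takes time $\tilde O(N^2/\eta^4)=\tilde O(\epsilon^{-12})$. The final set is consecutive in each class, so it divides that class into at most three boxes and two single items. The items with ignored copies form two more boxes. This is a compact description, and the range tree supplies its profit. ∎

### 4.5 Filtering of Items

Now let all domains be binary. We cannot afford to test each variable, so we compare items of similar profit.

Let $q=\epsilon\hat p/6$. To *probe* a value, we temporarily fix its variable to that value and apply Theorem 1 with accuracy $\epsilon/6$. The probe *succeeds* if it returns a vector of profit greater than $B-2q$, and we call this vector its *witness*. In the description of the witness, we list the probed variable as a single item. If the probe fails, every feasible vector that uses the value has profit at most $B-q$.

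A *group* consists of all unfixed items with the same value of $\lceil p_i/q\rceil$. There are $O(1/\epsilon)$ groups. Within a group of size $k$, we number the items $1,\dots,k$ by weight rank. If $i<i'$ and a feasible vector has $x_i=0$ and $x_{i'}=1$, we may *swap* these two values. The result is feasible, and its profit drops by less than $q$.

> 1. If all variables are fixed, check the constraint directly and stop. Otherwise compute $\hat p$, $q$ and the groups.
> 2. In each group, find by binary search a position $a$ such that the probe $X_a=1$ succeeds and the probe $X_{a+1}=1$ fails. Position $0$ counts as a success and position $k+1$ as a failure.
> 3. Likewise find $a'$ such that $X_{a'}=0$ succeeds and $X_{a'-1}=0$ fails. Here $k+1$ counts as a success and $0$ as a failure.
> 4. Collect the witnesses for $X_a=1$ and $X_{a'}=0$ from all groups. If there are none, report that there is no solution and stop.
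> 5. In each group, let $A$ be the last position that is $1$ in some collected witness, or $0$ if there is none. Let $A'$ be the first position that is $0$ in some collected witness, or $k+1$ if there is none.
> 6. Remove the value $1$ from all positions after $A$, and the value $0$ from all positions before $A'$.
> 7. If $\hat p$ has fallen below half of its value in step 1, go to step 1.
>
> **Algorithm 2:** Additive $\epsilon$-GAC for Knapsack Constraints

The outcomes of the probes need not be monotone in the position. Each binary search simply maintains one success and one failure until they are adjacent.

**Theorem 2.** *Algorithm 2 achieves additive $\epsilon$-GAC for a Knapsack Constraint. After preprocessing in time $\tilde O(n)$, each call takes worst-case time $\tilde O(\epsilon^{-13}+d)$. Here $d$ counts the domain changes since the previous call, which are passed to the filter, and the values that the call removes. Between calls, domains may shrink or grow, and $B$, $C$ and $\epsilon$ may change.*

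*Proof.*

- **Correctness.** Suppose a solution has $x_i=1$ at a position $i>a$ of some group. After at most one swap, we have a feasible vector with $x_{a+1}=1$ and profit greater than $B-q$. This contradicts the failed probe. In the same way, no solution has $x_i=0$ at a position $i<a'$.

  If there are no witnesses, then $a=0$ and $a'=k+1$ in every group, so no solution exists. Otherwise $A\ge a$ and $A'\le a'$, so step 6 preserves all solutions.

- **Additive $\epsilon$-GAC.** Let $D'$ be the domains after step 6. All collected witnesses lie in $D'$. They also support the variables that were already fixed.

  Consider the value $1$ at a position $i\le A$, and take a witness $x$ with $x_A=1$. If $x_i=1$, we use $x$. Otherwise $A'\le i<A$, so position $A$ has kept the value $0$. Swapping $i$ and $A$ then gives a feasible vector in $D'$ with $x_i=1$ and profit greater than $B-3q$. The value $0$ at a position $i\ge A'$ is handled symmetrically.

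  If the algorithm stops in step 7, then $3q\le\epsilon\hat p(D')$, so these vectors are $\epsilon$-supports. If it stops in step 1, its answer is exact.

- **Time.** There are $O(\log Q)$ passes. A pass makes $\tilde O(1/\epsilon)$ probes, which take time $\tilde O(\epsilon^{-13})$. In step 5, we intersect each group with each box of each witness and look up the first and the last unfixed item. This takes time $\tilde O(\epsilon^{-4})$. Each removed value is found and recorded in time $\tilde O(1)$, and each incoming change is recorded in the same time. ∎

For fixed $\epsilon$, an entire branch of the search tree, with propagation after every decision, thus costs $\tilde O(n)$. Backtracking needs no special treatment, since restoring a domain is an ordinary update.

We do not claim that the algorithm is practical as it stands. The powers of $1/\epsilon$ and of the logarithms are large, and we have kept the tables simple rather than small.

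## 5 Additive Consistency for Bounded Knapsack Constraints

For larger domains, additive consistency can force many holes. Take $w=(1,2)$, $p=(2,4)$, $C=2U$ and $B=4U-1$, with $D_1=\{0,\dots,2U\}$ and $D_2=\{0,\dots,U\}$. For $\epsilon\le1/4$, exactly the even values of $X_1$ must remain. We therefore treat bounds and individual values separately.

Both filters work in passes on interval domains. If all variables are fixed, a pass checks the constraint directly. Otherwise, put $q=\epsilon\hat p/2$. A probe now restricts one domain to a subinterval and applies Theorem 1 with accuracy $\epsilon/2$. It succeeds if it returns a witness of profit greater than $B-q$. If it fails, the restricted domains contain no solution.

### 5.1 Filtering of Bounds

First probe the unrestricted domains, and report that there is no solution if this fails. Then, for each $i$, use binary search to find a value $v$ such that the probe $X_i\ge v$ succeeds, and either $v=u_i$ or the probe $X_i\ge v+1$ fails. Keep its witness. No solution has a larger $i$-th coordinate than this witness. Find a witness for the lower end in the same way.

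Let $D'_i$ be the smallest interval that contains the $i$-th coordinates of all $2n$ witnesses. Then $D'$ contains all solutions and all witnesses, and each end of each $D'_i$ is attained by a witness. The pass makes $\tilde O(n)$ probes.

### 5.2 Filtering of Values

Here we probe $X_i=v$ for every $i$ and every $v\in D_i$. If no probe succeeds, there is no solution. Otherwise, let $D'_i$ be the set of $i$-th coordinates of all witnesses. Again $D'$ contains all solutions and all witnesses, and now every remaining value is attained by a witness. The pass makes $\sum_i|D_i|$ probes.

In neither filter do we expand the witnesses. We record the values of their single items, including the probed variable, directly. Every other box is split into canonical subsets of the range tree, which we mark as "lower" or "upper". At the end, we read each marked subset once. This takes time $\tilde O(\epsilon^{-2})$ per witness and $\tilde O(n)$ in addition.

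If $\hat p(D')\ge\hat p(D)/2$, then $q\le\epsilon\hat p(D')$. The witnesses are then $\epsilon$-supports, and we return $D'$. Otherwise, we replace each $D'_i$ by the smallest interval containing it and start another pass. This replacement does not change which variables are fixed, so there are $O(\log Q)$ passes. We have proved the following.

**Theorem 3.** *For a Bounded Knapsack Constraint with interval domains, additive $\epsilon$-bounds consistency can be achieved deterministically in time $\tilde O(n/\epsilon^{12})$. Additive $\epsilon$-GAC can be achieved deterministically in time $\tilde O(\sum_i|D_i|/\epsilon^{12})$.*

The first bound depends only polylogarithmically on the domain sizes, although $P^*/\hat p$ may be exponential in the input length.

## 6 Conclusion and Future Work

We have measured the error of a knapsack filter against a single unfixed item instead of the whole optimum. For binary domains and any fixed fraction of that item's profit, the resulting consistency can be maintained in polylogarithmic time per call and per changed domain. For fixed $\epsilon<1$, this improves both the worst-case error and the worst-case dependence on $n$ of the filters in [9, 13, 17]. For interval domains, the same accuracy is available for all bounds in time near-linear in $n$.

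The most pressing task is to lower the exponent of $1/\epsilon$, ideally toward that of the relative approximation schemes [5, 6, 16]. We also leave open whether the bounds of a Bounded Knapsack Constraint can be maintained in time proportional to the number of changes, and whether input domains with holes admit a comparable guarantee.
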